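\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}

\title{Local feature screening under arbitrary designs:\\
the reach of marginal methods and the selection of weak signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of independence screening assumes that each contributing variable has a marginal effect. We ask what can be done when the covariates have an arbitrary unknown law on $[0,1]^p$ and the response has a bounded conditional second moment. To a continuous regression function of a fixed number of variables we attach a number $\cB_k$, which measures how well its level sets can be described by interactions of order $k$. If $\cB_k>0$, some design defeats every rule that keeps $o(p)$ variables by ranking $k$-tuples marginally. If $\cB_k=0$, an iterated form of local empirical likelihood screening retains all variables of nonvanishing conditional importance, under every design and for $\log p=o(n)$.

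Our main theorem concerns weak signals. Suppose that the description of the level sets is exact, smooth in the level, and of variation norm at most a known constant. Then a procedure of complexity $(np)^{O(k)}$ selects, with high probability, no irrelevant variable and every variable whose normalized conditional importance exceeds a multiple of $\{\log(np)/n\}^{1/2}$. No condition is placed on the design, and the rate is minimax optimal for fixed $k$ and $p\ge n^4$. Subject to the norm bound, the theorem covers additive and varying coefficient models, additive and single-index models with an unknown analytic link that need not be monotone, and models whose index changes with the level.

\medskip\noindent
\emph{Key words and phrases.} Collinearity, empirical likelihood, level sets, nonparametric and semiparametric models, sure screening, variable selection.
\end{abstract}

\section{Introduction}

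When a regression has far more covariates than observations, it is common to rank the covariates by a marginal utility and to discard most of them. Fan and Lv (2008) introduced this strategy for linear models. It has been carried to additive models by Fan, Feng and Song (2011) and to model-free settings by Zhu et al.\ (2011); Dedecker, Taupin and Tocquet (2025) and Cheng, Li and Ke (2026) are recent contributions. Chang, Tang and Wu (2016) treat additive, index and varying coefficient models in one framework, by testing $\E(Y\mid X_j=x)=0$ locally with empirical likelihood.

The guarantees of Chang, Tang and Wu require every contributing variable to have a sizeable marginal regression. For exact selection the other variables must have smaller ones. Both conditions can fail once covariates are dependent, even in linear models [Genovese, Jin and Wasserman (2009)]. The authors propose an iterative remedy without analysing it, and they leave open the problem of variable selection when the signal is weak or collinearity is high.

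The methods we know of that avoid marginal conditions restrict either the model or the design. In linear models one has forward regression under eigenvalue conditions [Wang (2009)] and debiased estimators, which detect weak coefficients [Zhang and Zhang (2014), Javanmard and Montanari (2014)]. Efficient methods for sparse index models with a general link use a Gaussian, elliptical or known design [Yang, Balasubramanian and Liu (2017), Eftekhari, Banerjee and Ritov (2019), Chen et al.\ (2026)]. In the fully nonparametric model, Comminges and Dalalyan (2012) search over subsets and assume a design density bounded below.

In this paper the design is arbitrary, and the models are described only through the level sets of the regression function $m$. We look for a function $Q(x,z)$, made of interactions of at most $k$ covariates, such that
\begin{equation}\label{eq:intro}
Q(x,z)\{m(x)-z\}\ge \{m(x)-z\}^2 .
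\end{equation}
For $k=1$, this says that each level set is cut out by an additive function, which may change with the level. Our procedures do not know $Q$ and do not estimate it.

We obtain two main conclusions. The first is that \eqref{eq:intro} marks the reach of marginal information (Theorems \ref{t1} and \ref{t2}). For a fixed continuous $m$, the smallest slack with which \eqref{eq:intro} can hold equals the largest variance that a design can hide from all $k$-variable marginal regressions. An iterated local screening asymptotically explains all variance beyond this amount, under every design. For $k=1$ its cost is linear in $p$.

The second conclusion addresses the open problem above. If $Q$ is smooth in $z$ and has bounded variation norm, exact selection is possible in polynomial time, for fixed $k$, at the signal level $\{\log(np)/n\}^{1/2}$ (Theorem \ref{t3}). Collinearity enters only through the definition of the signal. In a linear model, for example, the signal is the coefficient times the mean absolute deviation of the variable given all the others. A matching lower bound holds from independent to nearly identical covariates (Theorem \ref{t4}). This rate does not follow from a prediction bound. The best squared prediction error in these classes is of order $(\log p/n)^{1/2}$, which reveals only effects of size $(\log p/n)^{1/4}$.

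Several ingredients come from learning theory. Kalai (2004, 2007) showed that regression functions with additive or linear level sets can be predicted under any design; see also Kakade et al.\ (2011) and Hu, Tian and Yang (2024). Globus-Harris et al.\ (2023) characterized, through a weak learning condition, when calibration against a class of functions implies accurate prediction. Theorem \ref{t2} is close in spirit to their result and to the duality between marginals and additive sets of Fishburn et al.\ (1990). Our screening step is a form of defensive forecasting [Vovk, Takemura and Shafer (2005), Gupta et al.\ (2022)], made sparse by Maurey's sampling argument [Pisier (1981)].

The selection step compares each covariate with a synthetic copy, as Cand\`es et al.\ (2018) do for a known design. An arbitrary design cannot be estimated, so we only make the copy indistinguishable by a finite class of functions. That idea is due to Dwork et al.\ (2021), and Farina and Perdomo (2026) give online constructions. Our main new step is to show that such a copy suffices for selection at the optimal rate. The reason is that, near a preliminary fit, $m$ agrees to second order with a ratio of two low-order functions, and the unknown denominator can be profiled out by linear programming.

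Section \ref{s2} presents the procedures and the theorems. Section \ref{s3} works out special models, and Section \ref{s4} lists limitations. All proofs are in the Appendix.

\section{Main results}\label{s2}

\subsection{Methods}

We observe $5n$ independent copies of $(X,Y)$, split into five blocks of size $n$, where $n,p\ge2$ and
\[
X\in[0,1]^p,\qquad \E(Y\mid X)=m(X),\qquad m:[0,1]^p\to[-1,1].
\]
The law of $X$ is called the design. It may be discrete or singular. Let $\cM_*$ be the set of coordinates on which the function $m$ depends, and put
\[
R(\cA)=\E\var\{m(X)\mid X_{\cA}\},\qquad \delta_j=\E\var\{m(X)\mid X_{-j}\}.
\]
Thus $R(\cA)$ is the variance lost by keeping only the variables in $\cA$, and $\delta_j$ is the conditional importance of $X_j$. Any $\cA$ with $R(\cA)<\delta_j$ contains $j$. If $\delta_j=0$, no data can show that $X_j$ contributes. For fitted sets and functions, expectations refer to a new observation.

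Choose an order $k\ge1$ and a number $\Lambda$, and define $\rho$, so that
\begin{equation}\label{eq:tune}
25k\log(np)\le\Lambda\le n/(4k^2),\qquad \rho=(\Lambda/n)^{1/2}.
\end{equation}
Let $Y^*$ be $Y$ truncated to $[-1/\rho,1/\rho]$. A \emph{step function of order $k$} has the form
\begin{equation}\label{eq:step}
\varphi(x,z)=I(z\ge c)\prod_{r=1}^k I(x_{j_r}\ge t_r),\qquad c\in[-1,1],\quad t_r\in[0,1].
\end{equation}
Differences of such functions are local windows in the covariates and in a fitted value $z$.

For scores $\xi_1,\dots,\xi_n$, the empirical likelihood ratio statistic for a zero mean is $2\sup_\lambda\log\prod_i(1+\lambda\xi_i)$. We fix the multiplier and use the products as weights. For scores $\xi_{t,\varphi}$ indexed by a finite set, define the probability vector
\begin{equation}\label{eq:weights}
\pi_t(\varphi)\propto\prod_{i<t}(1+\rho\,\xi_{i,\varphi}/4).
\end{equation}
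The screening procedure is as follows.

\medskip\noindent\emph{Step 1.} Let $\cG_j$ consist of $0$ and the values of $X_j$ in block 1, and let $\cZ=\{l/n:|l|\le n\}$. Write $x^\flat$ for $x$ with each coordinate rounded down to its grid. Let $\cD_k$ contain the functions $\pm\varphi$ of \eqref{eq:step} with $c\in\cZ$ and $t_r\in\cG_{j_r}$. Between points of $\cZ$, redefine them by linear interpolation in $z$.

\medskip\noindent\emph{Step 2.} For $t=1,\dots,n$, let $F_t$ be the average of $\lceil\rho^{-2}\rceil$ independent draws from $\pi_t$ on $\cD_k$. Let $f_t(x)$ be the smallest $z\in[-1,1]$ with $F_t(x,z)\le0$, or $1$ if there is none. With $(X,Y)$ the $t$th observation of block 2, update the weights by
\[
\xi_{t,\varphi}=\varphi\{X,f_t(X)\}\{Y^*-f_t(X)\}.
\]

\noindent\emph{Step 3.} Round each $f_t$ to $\cZ$. Let $\hat f$ be the one that minimizes $\hat L(f)$, the average of $f(X)^2-2Y^*f(X)$ over block 3. Let $\widehat\cA$ be the set of variables in the corresponding $F_t$.

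\medskip
We always have $|\widehat\cA|\le k\lceil n/\Lambda\rceil\le n/\log(np)$. For fixed $k$, these steps take $O(p^kn^{k+2})$ operations.

The selection procedure takes two more constants, $A\ge1$ and $\gamma>0$, and treats each $j$ in turn. Write $x^a$ for $x$ with its $j$th coordinate replaced by $a$. For a function $F(x,a,z)$, define the swap
\[
F^\sigma(x,a,z)=F(x^a,x_j,z).
\]
Let $\Psi_K$ contain the functions $\pm\varphi$ and $\pm\sgn(x_j-a)\varphi$. Here $\varphi$ is a step function of order $K$ in the $p+1$ coordinates $(x,a)$, with thresholds on the grids, and the grid for $a$ is $\cG_j$.

\medskip\noindent\emph{Step 4.} Repeat Steps 2 and 3 without the $j$th variable to get $\hat f_j$. Put $S_j=\hat L(\hat f_j)-\hat L(\hat f)$ and $Z=\hat f_j(X)$.

\medskip\noindent\emph{Step 5.} Run the weights \eqref{eq:weights} on $\Psi_{10k}$ through block 4. At time $t$, for any given $x_{-j}$, form the matrix
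\[
\Gamma(u,a)=\sum_\psi\pi_t(\psi)(\psi-\psi^\sigma)\{(x^\flat)^u,a,\hat f_j(x)\},\qquad u,a\in\cG_j .
\]
It is skew-symmetric, so the associated zero-sum game has value zero. A linear program therefore gives a probability vector $\kappa_t(\cdot\mid x_{-j})$ such that
\begin{equation}\label{eq:game}
\sum_a\Gamma(u,a)\kappa_t(a\mid x_{-j})\le0\quad\text{for every }u\in\cG_j .
\end{equation}
For the $t$th observation $X$, draw $\tilde X_j$ from $\kappa_t(\cdot\mid X_{-j})$ and set $\xi_{t,\psi}=(\psi-\psi^\sigma)(X^\flat,\tilde X_j,Z)$. Finally let $\kappa=n^{-1}\sum_t\kappa_t$.

\medskip\noindent\emph{Step 6.} Draw $\tilde X_j$ from $\kappa(\cdot\mid X_{-j})$ for each observation of block 5. Let $\PP_n$ be the average over that block, with functions evaluated at $(X^\flat,\tilde X_j,Z)$. Compute
\[
T_j=\min_V\ \max_{\psi\in\Psi_{8k}}\PP_n\{Y^*V(\psi-\psi^\sigma)\}.
\]
Here $V$ ranges over $4A^4$ times the convex hull of the members of $\cD_{2k}$ that do not involve $x_j$, subject to $V\ge1$ at every observation of the block. The choice $V\equiv1$ is feasible.

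\medskip
The selected set is
\[
\widehat\cM=\{j:\max(S_j,T_j)>\gamma\}.
\]
Computing it takes $(np)^{O(k)}$ arithmetic operations and linear programs, each of size $(np)^{O(k)}$.

\subsection{Theoretical properties}

Let $\|F\|_{(k)}$ be the infimum of the total variations of signed measures $\nu$ with $F=\int\varphi\,d\nu(\varphi)$, the integral being over the step functions \eqref{eq:step}. This is the variation norm used by Benkeser and van der Laan (2016), restricted to interactions of order $k$. It is nonincreasing in $k$, and
\begin{equation}\label{eq:alg}
\sup|F|\le\|F\|_{(k)},\qquad \|FG\|_{(k+l)}\le\|F\|_{(k)}\|G\|_{(l)}.
\end{equation}
A right-continuous function $h(x_j)$ has $\|h\|_{(1)}\le|h(0)|+\TV(h)$, and $\|z\|_{(0)}\le3$. The letter $C$ denotes absolute constants. We use the following conditions, with $A\ge1$.

\begin{itemize}
\item[(A.1)] $\E(Y^2\mid X)\le1$ almost surely.

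\item[(A.2)] For some $\eta\ge0$ there is a $Q$ with $\|Q\|_{(k)}\le A$ such that, on $[0,1]^p\times[-1,1]$,
\[
Q(x,z)\{m(x)-z\}\ge\{m(x)-z\}^2-\eta .
\]

\item[(A.3)] Condition (A.2) holds with $\eta=0$ and $Q\{x,m(x)\}=0$. The derivative $Q'=\partial Q/\partial z$ exists, is $A$-Lipschitz in $z$, and satisfies $\|Q'\|_{(k)}\le A$.
\end{itemize}

Condition (A.1) fixes the scale and allows heteroscedastic, heavy-tailed errors. Conditions (A.2) and (A.3) concern the function $m$ alone. They hold with $Q=m-z$ when $\|m\|_{(k)}\le A-3$, but they also allow $m$ to have interactions of all orders. The constant $A$ plays the role of sparsity and may grow with $n$.

\begin{theorem}\label{t1}
Assume \eqref{eq:tune}, \textup{(A.1)} and \textup{(A.2)}. Under every design, with probability at least $1-Ce^{-\Lambda}$,
\[
R(\widehat\cA)\le\E\{m(X)-\hat f(X)\}^2\le\eta+CA\rho .
\]
On this event, $\widehat\cA$ contains every $j$ with $\delta_j>\eta+CA\rho$.
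\end{theorem}

We next identify the best possible $\eta$. Let $m(x)=m_0(x_S)$, where $|S|=s$ and $m_0:[0,1]^s\to[-1,1]$ is continuous. Call a law of $X_S$ \emph{blind of order $k$} if $\E\{m_0(X_S)\mid X_J\}$ is constant for every $J\subset S$ with $|J|\le k$. Define
\[
\cB_k(m_0)=\sup\{\var m_0(X_S):\text{the law of $X_S$ is blind of order $k$}\}.
\]
A \emph{ranking rule of order $k$} scores each ordered $k$-tuple of distinct variables, by applying one common function to the observations of $Y$ and of that tuple. It returns the variables in the $d$ best tuples, with ties broken at random. The usual independence screening methods are ranking rules of order one.

\begin{theorem}\label{t2}
Let $m(x)=m_0(x_S)$ with $m_0$ continuous.

\textup{(i)} If $\eta>\cB_k(m_0)$, then \textup{(A.2)} holds with an $A$ that depends only on $m_0$, $k$ and $\eta$. If $\eta<\cB_k(m_0)$, it holds for no $A$.

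\textup{(ii)} For every $p\ge\max(s,k)$ there is a law of $(X,Y)$, with regression function $m$ and $Y\in\{-1,1\}$, that has the following property. At any sample size, any ranking rule of order $k$ returns a set $\cA$ with $\cA\cap S=\varnothing$ and $R(\cA)=\cB_k(m_0)$, with probability at least $1-2^skd/\lfloor p/s\rfloor$.
\end{theorem}

Fix $m_0$ and $k$. If $\cB_k(m_0)>0$, some design makes every ranking rule with $d=o(p)$ miss all the contributing variables, whatever dependence measure the rule uses. If $\cB_k(m_0)=0$, take $\Lambda=25k\log(np)$ and $\log p=o(n)$. Then $R(\widehat\cA)\to0$ in probability, uniformly over all designs and all responses satisfying (A.1). In other words, if marginal regressions of order $k$ can always find \emph{some} signal, then iterated local screening finds all of it.

We turn to weak signals. Under (A.3), call a pair $(\alpha,b)\in\{0,1\}\times(0,2A]$ \emph{admissible for $j$} if
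\begin{equation}\label{eq:adm}
Q-Q^\sigma=(x_j-a)^\alpha D_0,\qquad Q'-(Q')^\sigma=(x_j-a)^\alpha D_1,\qquad \|D_0\|_{(k)},\|D_1\|_{(k)}\le b .
\end{equation}
The norms are taken in the coordinates $(x,a)$, and we set $0^0=1$ and $0/0=0$. The number $b$ measures the size of the terms of $Q$ that involve $x_j$. The pair $(0,2A)$ is always admissible. For any admissible pair, define the signal
\begin{equation}\label{eq:theta}
\theta_j=\inf_{a}\ \E\left[\frac{\{m(X)-m(X^a)\}^2}{b\,|X_j-a|^\alpha}\right]\ \ge\ \frac{\delta_j}{b},
\end{equation}
where $a=a(X_{-j})$ ranges over measurable functions with values in $[0,1]$. In a linear model we may take $(\alpha,b)=(1,|\beta_j|)$, and then
\begin{equation}\label{eq:vj}
\theta_j=|\beta_j|v_j,\qquad v_j=\inf_a\E|X_j-a(X_{-j})| .
\end{equation}

\begin{theorem}\label{t3}
There is an absolute constant $C_0$ with the following property. Assume \eqref{eq:tune}, \textup{(A.1)} and \textup{(A.3)}, and let $\gamma\ge(2A)^{C_0}\rho$. Then, under every design and for any choice of admissible pairs,
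\[
\PP\Big[\{j:\theta_j\ge(2A)^{C_0}\gamma\}\subset\widehat\cM\subset\cM_*\Big]\ge1-Ce^{-\Lambda/2}.
\]
\end{theorem}

The procedure does not use the admissible pairs. For fixed $A$ and $k$, it recovers $\cM_*$ exactly once $\min_{j\in\cM_*}\theta_j$ exceeds a multiple of $\{\log(np)/n\}^{1/2}$. Consider, for instance, an effect with $b\asymp n^{-\varkappa}$ and $\delta_j\asymp n^{-2\varkappa}$. Theorem \ref{t1} retains it when $\log(np)=o(n^{1-4\varkappa})$. Theorem \ref{t3} selects it, with no false selections, when $\log(np)=o(n^{1-2\varkappa})$.

Both rates are optimal in the minimax sense. Let $\zeta_0,\dots,\zeta_p$ be independent and uniform on $\{0,1\}$, and for $0<v\le1$ consider the design
\begin{equation}\label{eq:design}
X_j=(1-v)\zeta_0+v\zeta_j,\qquad j=1,\dots,p.
\end{equation}
It has $v_j\ge v/2$, and all its correlations tend to one as $v\to0$.

\begin{theorem}\label{t4}
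Let $n^4\le p\le e^n$ and $\rho_0=(\log p/n)^{1/2}$. Let $\cA$ be the output of any procedure that chooses at most $n$ variables from $5n$ observations. In each of the following cases, there is a linear model satisfying \textup{(A.1)} and \textup{(A.3)}, with $k=1$ and $A=4$, that has the stated property.

\textup{(i)} Under \eqref{eq:design} with $v=1$, we have $\E R(\cA)\ge\rho_0/160$.

\textup{(ii)} Under \eqref{eq:design} with any given $v\in[\rho_0,1]$, there is a single contributing variable $j$. It has $\beta_jv=\rho_0/5$, hence $\theta_j\ge\rho_0/10$, and yet $\PP(j\in\cA)\le1/2$.
\end{theorem}

\section{Applications to some special models}\label{s3}

Throughout this section we assume (A.1) and take $\Lambda=25k\log(np)$, supposing that \eqref{eq:tune} holds. We say that \emph{exact selection holds} if $\PP(\widehat\cM=\cM_*)\ge1-Ce^{-\Lambda/2}$ for a suitable constant $A$ and $\gamma=(2A)^{C_0}\rho$.

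Call $g:[-1,1]\to[-1,1]$ a \emph{link of degree $q$} if it is infinitely differentiable near $[-1,1]$ and each equation $g(t)=z$ has at most $q$ solutions in $[-1,1]$, counted with multiplicity. By Rolle's theorem, every nonconstant analytic link has finite degree.

\begin{proposition}\label{p1}
Let $g$ be a link of degree $q$, and let $U(x)$ satisfy $\|U\|_{(r)}\le1$. Then $m=g\circ U$ satisfies \textup{(A.3)} with $k=qr$ and a constant $A$ depending only on $g$. If also $U-U^\sigma=(x_j-a)^\alpha D$ with $\|D\|_{(r)}\le b$ and $0<b\le2$, then $(\alpha,Ab)$ is admissible for $j$.
\end{proposition}

The procedure needs upper bounds for $k$ and $A$, but it does not need the link. Below, $C_g$ depends only on $g$, and other subscripts are read in the same way.

\subsection{Additive models with an unknown link}

Taking $\alpha=0$ and $b=2\TV(s_j)$ in Proposition \ref{p1} and using \eqref{eq:theta} gives the following.

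\begin{corollary}\label{c1}
Let $m(x)=g\{\sum_js_j(x_j)\}$, where $g$ is a link of degree $q$, the $s_j$ are right-continuous, and $\sum_j\{|s_j(0)|+\TV(s_j)\}\le1$. With $k=q$, exact selection holds under every design for which
\[
\delta_j\ge C_g\TV(s_j)\,\rho\qquad\text{for all }j\in\cM_* .
\]
\end{corollary}

The ordinary additive model is the case $g(t)=t$. Unlike Fan, Feng and Song (2011) and Chang, Tang and Wu (2016), we allow contributing variables to have no marginal effect. Irrelevant variables may have the largest marginal effects of all.

\subsection{Single-index and multiple-index models}

\begin{corollary}\label{c2}
Let $m(x)=g(\beta^{\mathrm T}x)$, where $g$ is a link of degree $q$ and $\sum_j|\beta_j|\le1$. With $k=q$, exact selection holds in each of the following cases.

\textup{(i)} The derivative $g'$ has no zero in $[-1,1]$, and $|\beta_j|v_j\ge C_g\rho$ for all $j\in\cM_*$.

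\textup{(ii)} We have $\E\{g'(\beta^{\mathrm T}X)^2\}\ge1/L$. For all $j\in\cM_*$, the conditional law of $X_j$ given $X_{-j}$ has a density bounded by $L$, and $|\beta_j|\ge C_{g,L}\,\rho$.
\end{corollary}

Condition (A.3) also covers models with several indices. A ratio $m=U_1/U_2$ of additive functions of bounded norm, with $U_2\ge1$, satisfies it with $k=1$ and $Q=U_1-zU_2$. The direction of an index may also change with the level. Suppose that $m(x)$ solves
\[
\beta(z)^{\mathrm T}x-h(z)=0,
\]
where the left side has $z$-derivative at most $-1$. Take $Q$ to be the left side. Then (A.3) holds with $k=1$ and $A$ of order $\|h\|_{C^2}+\sum_j\|\beta_j\|_{C^2}$, and we may take $\alpha=1$ and $b$ of order $\|\beta_j\|_{C^2}$.

General multiple-index links can be treated by letting $k$ grow. The cost is then quasi-polynomial, and the rate loses a factor of order $(\log n)^{1/2}$.

\begin{corollary}\label{c3}
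Let $m(x)=g(\beta_1^{\mathrm T}x,\dots,\beta_K^{\mathrm T}x)$, with $|m|\le1/2$ and $\sum_j|\beta_{lj}|\le1$ for each $l$. Suppose that $g(u)=\sum_\nu c_\nu u^\nu$ with $\sum_\nu2^{|\nu|}|c_\nu|\le L$, where $L\ge1$. Define $\theta_j$ by \eqref{eq:theta} with $\alpha=1$ and $b=L\max_l|\beta_{lj}|$. With $k=\lceil\log_2(Ln)\rceil$, exact selection holds if $\theta_j\ge C_L\rho$ for every $j$ with $\max_l|\beta_{lj}|>0$.
\end{corollary}

\subsection{Varying coefficient models}

Let $X_1$ be the exposure variable and let $m(x)=\beta_1(x_1)+\sum_{j\ge2}\beta_j(x_1)x_j$. Put $b_j=\|\beta_j\|_{(1)}$ and suppose that $\sum_jb_j\le A-3$. Then $Q=m-z$ satisfies (A.3) with $k=2$, and $(1,b_j)$ is admissible for each $j\ge2$ with $b_j>0$. On the event of Theorem \ref{t3}, no irrelevant variable is selected, and such a $j$ is selected whenever
\[
\inf_a\E\{\beta_j(X_1)^2|X_j-a(X_{-j})|\}\ge C_A\,b_j\,\rho .
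\]
This replaces the condition on $\operatorname{cov}(X_j,Y\mid X_1)$ in Chang, Tang and Wu (2016). The coefficient functions may have jumps, and $\E(Y\mid X_1)$ need not be smooth.

\section{Discussion}\label{s4}

Under an arbitrary design, the level sets of the regression function determine what marginal information can guarantee. When they have a smooth low-order description, variables can be selected at the optimal signal level, and collinearity matters only through the signals $\theta_j$.

Some limitations remain. We have not optimized the power of $A$ or the exponent $O(k)$, and the selection procedure is not offered as a practical algorithm. It needs an upper bound for $A$. Theorem \ref{t2}(ii) is a lower bound for ranking rules, not for all efficient algorithms. Theorem \ref{t4} is a minimax statement, so particular designs may allow weaker signals. We do not know whether polynomial time is possible for all the models of Corollary \ref{c3}.

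\appendix
\section{Proofs}

\subsection{Preliminaries}

The proofs of Theorems \ref{t1} and \ref{t3} use the response only through
\begin{equation}\label{eq:trunc}
|Y^*|\le1/\rho,\qquad \E(Y^{*2}\mid X)\le1,\qquad |\E(Y^*\mid X)-m(X)|\le2\rho .
\end{equation}
By (A.1), the truncation bias is at most $\rho$. Hence \eqref{eq:trunc} remains true if $m$ only approximates $\E(Y\mid X)$ uniformly within $\rho$.

We use Bernstein's inequality in the following form. Take at most $e^\Lambda$ functions that are fixed given the earlier blocks, are bounded by $C/\rho$, and have second moments at most $C$. With probability at least $1-2e^{-\Lambda}$, all their averages over a block lie within an absolute multiple of $\rho$ of their means.

On grid arguments, any step function equals either zero or a step function with grid thresholds. So on grid arguments a function $F(x,z)$ belongs to $\|F\|_{(K)}\conv\cD_K$, and a function $F(x,a,z)$ belongs to $\|F\|_{(K)}\conv\Psi_K$.

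\begin{lemma}\label{l1}
With probability at least $1-e^{-\Lambda}$, every $F$ satisfies
\[
\E\sup_{a,z}|F(X,a,z)-F(X^\flat,a,z)|\le40\rho\,\|F\|_{(10k)} .
\]
\end{lemma}

\begin{proof}
Write the values of $X_j$ in block 1 as quantile transforms of uniform variables. Divide $[0,1]$ into $N=\lfloor n/(2\Lambda)\rfloor\ge n/(4\Lambda)$ equal cells. The probability that some cell is empty for some $j$ is at most $pNe^{-n/N}\le e^{-\Lambda}$. Otherwise, each interval containing no point of $\cG_j$ has $X_j$-probability at most $2/N\le8\rho^2$. The set $\{x_j:x_j^\flat<t\le x_j\}$ is such an interval. A step function of order $10k$ is therefore changed by rounding, for some $(a,z)$, with probability at most $80k\rho^2\le40\rho$. Now integrate over a representation of $F$.
\end{proof}

\begin{lemma}\label{l2}
Let $\xi_{t,\varphi}$ be adapted to $(\cF_t)$, with at most $e^\Lambda$ indices $\varphi$. Suppose that $|\xi_{t,\varphi}|\le2/\rho$ and $\E(\xi_{t,\varphi}^2\mid\cF_{t-1})\le4$. Put $\mu_{t,\varphi}=\E(\xi_{t,\varphi}\mid\cF_{t-1})$ and $\bar\mu_t=\sum_\varphi\pi_t(\varphi)\mu_{t,\varphi}$. Then, with probability at least $1-2e^{-\Lambda}$,
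\[
\max_\varphi\frac1n\sum_{t=1}^n\mu_{t,\varphi}\le\frac1n\sum_{t=1}^n\bar\mu_t+18\rho .
\]
\end{lemma}

\begin{proof}
Let $\lambda=\rho/4$ and $L_{t,\varphi}=\prod_{i\le t}(1+\lambda\xi_{i,\varphi})$, and let $\bar L_t$ be the average of $L_{t,\varphi}$ over $\varphi$. Then $\bar L_t/\bar L_{t-1}=1+\lambda\sum_\varphi\pi_t(\varphi)\xi_{t,\varphi}$. Also $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. Hence
\[
\bar L_t\exp\Big(-\lambda\sum_{i\le t}\bar\mu_i\Big)\qquad\text{and}\qquad
L_{t,\varphi}^{-1}\exp\Big(\lambda\sum_{i\le t}\mu_{i,\varphi}-8\lambda^2t\Big)
\]
are positive supermartingales starting at one. By Markov's inequality, with probability at least $1-2e^{-\Lambda}$, at time $n$ the first is at most $e^\Lambda$ and the second is at most $e^{2\Lambda}$ for all $\varphi$. Since $L_{n,\varphi}\le e^\Lambda\bar L_n$, we get
\[
\lambda\sum_t\mu_{t,\varphi}\le\lambda\sum_t\bar\mu_t+8\lambda^2n+4\Lambda .
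\]
Divide by $\lambda n$.
\end{proof}

From now on we condition on a first block for which Lemma \ref{l1} holds.

\subsection{Proof of Theorem \ref{t1}}

Let $\cF_t$ be generated by the draws and observations of the first $t$ rounds of Step 2. For every $x$,
\begin{equation}\label{eq:root}
F_t\{x,f_t(x)\}\{m(x)-f_t(x)\}\le0 .
\end{equation}
Indeed, by continuity in $z$, the first factor is zero if $|f_t(x)|<1$, nonpositive if $f_t(x)=-1$, and nonnegative if $f_t(x)=1$.

Let $\bar F_t=\sum_\varphi\pi_t(\varphi)\varphi$. For fixed $x$ and $z\in\cZ$, each draw is $0$ or $\pm I(c\le z)$. So $F_t(x,\cdot)$ is a difference of two empirical subdistribution functions. The Dvoretzky--Kiefer--Wolfowitz inequality [Massart (1990)] bounds by $2e^{-2u^2/\rho^2}$ the probability that either given one deviates from its mean by more than $u$. Integrating gives
\[
\E\big\{\sup_z|F_t(x,z)-\bar F_t(x,z)|\ \big|\ \cF_{t-1}\big\}\le3\rho .
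\]
With \eqref{eq:trunc} and \eqref{eq:root}, this yields $\bar\mu_t\le8\rho$. By Lemma \ref{l2} and \eqref{eq:trunc}, with probability at least $1-2e^{-\Lambda}$,
\begin{equation}\label{eq:cal}
\frac1n\sum_t\E\big[\varphi\{X,f_t(X)\}\{m(X)-f_t(X)\}\ \big|\ \cF_{t-1}\big]\le28\rho\qquad\text{for all }\varphi\in\cD_k .
\end{equation}

Let $\bar Q(x,\cdot)$ interpolate the values of $Q(x^\flat,\cdot)$ on $\cZ$ linearly. Then $\bar Q\in A\conv\cD_k$. Apply (A.2) at the two grid points around $z$ and use the convexity of the square. This gives
\[
\bar Q(x,z)\{m(x)-z\}\ge\{m(x)-z\}^2-\eta-A/n-2\sup_{z'}|Q(x,z')-Q(x^\flat,z')| .
\]
Let $r_t\in[0,4]$ be the mean squared distance of $f_t$ from $m$ under the design. By \eqref{eq:cal} and Lemma \ref{l1},
\[
\frac1n\sum_t\E(r_t\mid\cF_{t-1})\le\eta+CA\rho .
\]
By the Azuma--Hoeffding inequality, $n^{-1}\sum_tr_t$ exceeds the left side by at most $4\rho$, with probability at least $1-e^{-2\Lambda}$. Hence $\min_tr_t\le\eta+CA\rho$.

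Rounding $f_t$ changes $r_t$ by at most $4/n$. By Bernstein's inequality and \eqref{eq:trunc},
\begin{equation}\label{eq:val}
\big|\hat L(f)+\E m(X)^2-\E\{m(X)-f(X)\}^2\big|\le C\rho
\end{equation}
for all the $n(p+1)$ candidates $f$ of Steps 3 and 4, with probability at least $1-2e^{-\Lambda}$. This proves the bound for $\hat f$. Since $\hat f$ is a function of $X_{\widehat\cA}$, its error is at least $R(\widehat\cA)$. \qed

\subsection{Proof of Theorem \ref{t2}}

(i) Let $\mathcal Q$ be the span of the monomials in $(x_S,z)$ that involve at most $k$ coordinates of $x_S$. By \eqref{eq:alg}, each member has finite norm of order $k$. Consider the affine space
\[
\{Q\cdot(m_0-z)-(m_0-z)^2+\eta:\ Q\in\mathcal Q\}
\]
of continuous functions on $[0,1]^s\times[-1,1]$. If it contains a positive function, then (A.2) holds.

Otherwise it is disjoint from the open cone of positive functions. The Hahn--Banach and Riesz theorems then give a probability measure $P$ under which all its members have nonpositive integral. Since $\mathcal Q$ is a linear space,
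\[
\int Q\cdot(m_0-z)\,dP=0\quad\text{for all }Q\in\mathcal Q,\qquad\int(m_0-z)^2\,dP\ge\eta .
\]
Let $P_z$ be the conditional law of $x_S$ given $z$. Polynomials in $z$ are dense, and there are countably many monomials. So for almost every $z$, the function $m_0-z$ is $P_z$-orthogonal to every monomial in at most $k$ coordinates. Thus $P_z$ is blind of order $k$, and $m_0$ has mean $z$ under it. It follows that
\[
\eta\le\int\var_{P_z}(m_0)\,dP\le\cB_k(m_0).
\]
This proves the first assertion.

Conversely, suppose that (A.2) holds. Take a blind law for $X_S$, set the other coordinates to zero, and let $z=\E m(X)$. Every step function of order $k$ is orthogonal to $m-z$, and hence so is $Q(\cdot,z)$. Integrating (A.2) gives $\var m(X)\le\eta$.

(ii) The blind laws are those under which $m_0$ is uncorrelated with all monomials in at most $k$ coordinates. They form a nonempty weakly compact set, so the supremum $\cB_k(m_0)$ is attained. Form $N=\lfloor p/s\rfloor$ independent groups of $s$ variables, each with a maximizing law, the first group being $X_S$. Set the remaining variables to zero. Let $Y\in\{-1,1\}$ have conditional mean $m(X)$.

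Fix a set $J$ of $\min(k,s)$ positions within a group. Consider the family of tuples whose members either occupy positions in $J$ or are among the zero variables. Since $Y$ is binary, blindness makes $Y$ independent of the variables in positions $J$ of the first group. The joint law of the scores in this family is therefore invariant under permutations of the groups. The $d$ best tuples of the family meet at most $kd$ groups, so they meet the first group with probability at most $kd/N$.

Each of the $d$ best tuples overall is among the $d$ best in one of these families, and there are at most $2^s$ families. Hence $\PP(\cA\cap S\ne\varnothing)\le2^skd/N$. If $\cA\cap S=\varnothing$, then $R(\cA)=\var m(X)=\cB_k(m_0)$. \qed

\subsection{Proof of Theorem \ref{t3}}

In this proof, $y\lesssim y'$ means $y\le(2A)^Cy'$ for an absolute $C$, and $O_A(\tau)$ denotes a term whose absolute value is $\lesssim\tau$. We intersect $O(p)$ events, each failing with probability $O(e^{-\Lambda})$. The total failure probability is therefore at most $Ce^{-\Lambda/2}$.

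\medskip\noindent\emph{Part 1: a local rational approximation.} Put
\[
w=-Q',\qquad W=2w^2+2A^2Q^2,\qquad H=zW+2wQ .
\]
By \eqref{eq:alg}, $\|W\|_{(2k)}\le4A^4$ and $\|H\|_{(2k)}\lesssim1$. Condition (A.3) gives
\begin{equation}\label{eq:Qm}
|m(x)-z|\le|Q(x,z)|\le A|m(x)-z| .
\end{equation}
Letting $z\to m(x)$ in (A.2) gives $w\{x,m(x)\}\ge1$. Hence $w\ge1-A|m-z|\ge1-A|Q|$, so that $|w|+A|Q|\ge1$. Taylor's formula gives $|w(m-z)-Q|\le A(m-z)^2/2$. Finally,
\[
Wm-H=2w\{w(m-z)-Q\}+2A^2Q^2(m-z).
\]
Together these show that, for all $(x,z)$,
\begin{equation}\label{eq:rat}
W\ge1,\qquad|Wm-H|\le5A^2Q^2 .
\end{equation}

\medskip\noindent\emph{Part 2: the synthetic copy.} Fix $j$. In Step 5, the vector $\kappa_t$ and the value $Z$ do not depend on the current $X_j$. So \eqref{eq:game} gives $\bar\mu_t\le0$, whatever the design. By Lemma \ref{l2}, a new observation with $\tilde X_j$ drawn from $\kappa$ satisfies $\E(\psi-\psi^\sigma)\le18\rho$ for all $\psi\in\Psi_{10k}$.

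From now on, functions written without arguments are evaluated at $(X^\flat,\tilde X_j,Z)$. The family $\Psi_{10k}$ is closed under negation and under the swap. Combine the last bound with Bernstein's inequality on block 5 and with \eqref{eq:trunc}. Simultaneously for all $B>0$ and all $F\in B\conv\Psi_{10k}$,
\begin{equation}\label{eq:swap}
|\E F-\E F^\sigma|+|\PP_nF-\E F|+|\PP_n(Y^*F)-\E\{m(X)F\}|\le CB\rho .
\end{equation}
Since this bound is uniform, it applies to functions chosen from block 5. They are held fixed inside $\E$.

Let $\tilde X$ be $X$ with $X_j$ replaced by $\tilde X_j$. We claim that if $\E\{m(X)-Z\}^2\lesssim\tau$ for some $\tau\ge\rho$, then
\begin{equation}\label{eq:both}
\E|Wm(X)-H|+\E|W^\sigma m(\tilde X)-H^\sigma|\lesssim\tau .
\end{equation}
By \eqref{eq:Qm}, $\E Q(X,Z)^2\lesssim\tau$. Since $\|Q^2\|_{(2k)}\le A^2$, we may round by Lemma \ref{l1}, swap by \eqref{eq:swap}, and undo the rounding. This gives $\E Q(\tilde X,Z)^2\lesssim\tau$. Now apply \eqref{eq:rat} at $(X,Z)$ and at $(\tilde X,Z)$, and apply Lemma \ref{l1} to $W$, $H$, $W^\sigma$ and $H^\sigma$. The claim follows.

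\medskip\noindent\emph{Part 3: irrelevant variables.} Let $j\notin\cM_*$. Setting $x_j=0$ in $Q$ preserves (A.3). So in this part we may assume that $Q$, $W$ and $H$ do not involve $x_j$. Theorem \ref{t1}, applied without the $j$th variable, gives $\E\{m(X)-Z\}^2\lesssim\rho$. By \eqref{eq:val}, $S_j\lesssim\rho$.

The weight $V=W$ is feasible in Step 6, by \eqref{eq:rat}. For $\psi\in\Psi_{8k}$, \eqref{eq:swap} and \eqref{eq:both} give
\[
\PP_n\{Y^*W(\psi-\psi^\sigma)\}=\E\{H(\psi-\psi^\sigma)\}+O_A(\rho)=\E\{H\psi-(H\psi)^\sigma\}+O_A(\rho)=O_A(\rho).
\]
Hence $T_j\lesssim\rho$. If $C_0$ is large enough, then $j\notin\widehat\cM$.

\medskip\noindent\emph{Part 4: variables that are not selected.} Let $j$ be any index with $S_j\le\gamma$ and $T_j\le\gamma$, and let $(\alpha,b)$ be admissible for it. It suffices to prove that $\theta_j\lesssim\gamma$. Theorem \ref{t1} for $\hat f$ and \eqref{eq:val} give $\E\{m(X)-Z\}^2\lesssim\gamma$. So \eqref{eq:both} holds with $\tau=\gamma$.

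Define
\[
N=HW^\sigma-H^\sigma W=(H-H^\sigma)W^\sigma-H^\sigma(W-W^\sigma).
\]
Both $H-H^\sigma$ and $W-W^\sigma$ are combinations of $Q-Q^\sigma$ and $w-w^\sigma$, with coefficients of order $k$ and norm $\lesssim1$. By \eqref{eq:adm}, $N=(x_j-a)^\alpha D$ with $\|D\|_{(4k)}\lesssim b$. Also $\|N\|_{(4k)}\lesssim1$. Put
\[
\chi=\{\sgn(x_j-a)\}^\alpha D/b,\qquad\phi=WW^\sigma\chi .
\]
Since $N^\sigma=-N$, we have $\chi^\sigma=-\chi$ and $\phi^\sigma=-\phi$. Moreover,
\[
\chi N=\frac{N^2}{b\,|x_j-a|^\alpha}\ge0 .
\]
On the grid, $\chi\in B\conv\Psi_{4k}$ and $\phi\in B\conv\Psi_{8k}$ with $B\lesssim1$. This $B$ does not depend on $b$, which is the source of the fast rate.

Let $V$ attain the minimum in Step 6. As $\phi=(\phi-\phi^\sigma)/2$, we have $\PP_n(Y^*V\phi)\le BT_j/2\lesssim\gamma$. On the other hand, $V^\sigma=V$, so $(VHW^\sigma\chi)^\sigma=-VH^\sigma W\chi$. Using \eqref{eq:swap}, then \eqref{eq:both}, and then \eqref{eq:swap} again,
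\begin{align*}
\PP_n(Y^*V\phi)&=\E\{m(X)W\cdot VW^\sigma\chi\}+O_A(\gamma)\\
&=\E(VHW^\sigma\chi)+O_A(\gamma)=\tfrac12\E(V\chi N)+O_A(\gamma).
\end{align*}
All functions to which \eqref{eq:swap} is applied here have order at most $10k$ and at most one sign factor. Since $V\ge1$ on block 5 and $\chi N\ge0$, we have $\PP_n(V\chi N)\ge\PP_n(\chi N)$. Two more uses of \eqref{eq:swap} yield
\begin{equation}\label{eq:chiN}
\E(\chi N)\lesssim\gamma .
\end{equation}

It remains to compare $\E(\chi N)$ with $\theta_j$. Write
\[
\Delta=m(X)-m(\tilde X),\quad\omega=|X_j-\tilde X_j|^\alpha,\qquad
\Delta^\flat=\frac HW-\frac{H^\sigma}{W^\sigma},\quad\omega^\flat=|X_j^\flat-\tilde X_j|^\alpha .
\]
At $z=m(\tilde X)$ we have $Q(\tilde X,z)=0$. So \eqref{eq:Qm} and \eqref{eq:adm} give $|\Delta|\le|Q(X,z)-Q(\tilde X,z)|\le b\omega$. Thus $u=\Delta/(b\omega)$ satisfies $|u|\le1$. Also $|N|=WW^\sigma|\Delta^\flat|\ge|\Delta^\flat|$. Therefore
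\begin{equation}\label{eq:var}
\chi N\ge\frac{(\Delta^\flat)^2}{b\omega^\flat}\ge2u\Delta^\flat-u^2b\omega^\flat
\ge\frac{\Delta^2}{b\omega}-2|\Delta-\Delta^\flat|-b|\omega-\omega^\flat| .
\end{equation}
This also holds when $\omega^\flat=0$, because then $\Delta^\flat=0$.

By \eqref{eq:both} and $W\ge1$, we have $\E|\Delta-\Delta^\flat|\lesssim\gamma$. By Lemma \ref{l1} and $b\le2A$, we have $b\,\E|\omega-\omega^\flat|\lesssim\rho$. Finally, $\tilde X_j$ is a function of $X_{-j}$ and an independent random seed. Conditioning on the seed shows that $\E\{\Delta^2/(b\omega)\}\ge\theta_j$. Now \eqref{eq:chiN} and \eqref{eq:var} give $\theta_j\lesssim\gamma$, and enlarging $C_0$ completes the proof. \qed

\subsection{Proof of Theorem \ref{t4}}

The conditions force $n\ge9$, so $p>2^{10}$. Let $\beta=\rho_0/(5v)$. Take $s=\lfloor1/(2\beta)\rfloor$ in case (i) and $s=1$ in case (ii). In both cases $s\le n$ and $s\beta\le1/2$.

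Form $s$ disjoint groups of $N=\lfloor p/s\rfloor$ indices, and choose $J_l$ uniformly from group $l$, independently for each $l$. Let $Y\in\{-1,1\}$ have conditional mean $m(X)=\beta\sum_lX_{J_l}\in[0,1/2]$. Conditions (A.1) and (A.3) hold with $Q=m-z$ and $A=4$.

Let $P$ be the joint law of the indices, the variables $\zeta$ and the sample. Fix $l$, and define $P_0$ by replacing $\zeta_{J_l}$ with $1/2$ in the conditional mean of $Y$. Two laws on $\{-1,1\}$ with means $y$ and $y_0$ have chi-square divergence $(y-y_0)^2/(1-y_0^2)$. Hence
\[
\mathrm{KL}(P,P_0)\le5n\beta^2v^2/3=(\log p)/15 .
\]
Under $P_0$, the index $J_l$ is independent of the data, so $P_0(J_l\in\cA)\le n/N\le2p^{-1/2}\le p^{-1/3}$. The inequality $\mathrm{KL}(P,P_0)\ge P(E)\log\{1/P_0(E)\}-\log2$ then gives
\[
P(J_l\in\cA)\le\frac15+\frac{3\log2}{\log p}\le\frac12 .
\]
With \eqref{eq:vj}, this proves (ii) for some value of $J_1$.

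In case (i) the covariates are independent, and each missed index adds $\beta^2/4$ to $R(\cA)$. The average of $\E R(\cA)$ over the indices is thus at least $s\beta^2/8\ge\beta/32=\rho_0/160$. \qed

\subsection{Proofs for Section \ref{s3}}

\begin{proof}[Proof of Proposition \ref{p1}]
We use the Malgrange preparation theorem [H\"ormander (1983), Theorem 7.5.5]. It concerns a smooth function $G(t,z)$ such that $G(\cdot,z_0)$ has a zero of exact order $l$ at $t_0$. Near $(t_0,z_0)$, such a $G$ is a nonvanishing smooth function times a monic polynomial in $t$ of degree $l$. The coefficients of this polynomial are smooth in $z$, and it equals $(t-t_0)^l$ at $z=z_0$.

Fix $z_0\in[-1,1]$ and apply the theorem to $g(t)-z$ at each solution of $g(t)=z_0$ in $[-1,1]$. Let $P_{z_0}(t,z)$ be the product of the resulting polynomials, or $1$ if there is no solution. Its degree in $t$ is at most $q$.

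The ratio $P_{z_0}(t,z)/\{g(t)-z\}$ extends to a continuous nonvanishing function for $t\in[-1,1]$ and $z$ in a small closed interval around $z_0$. Near the solutions this follows from the factorizations, and elsewhere it follows by compactness. The domain is connected, so the ratio has constant sign. After multiplying $P_{z_0}$ by a constant, we may assume that the ratio is at least one.

A finite smooth partition of unity in $z$ now gives smooth functions $a_0,\dots,a_q$ with
\[
\sum_{l=0}^qa_l(z)t^l=e(t,z)\{g(t)-z\},\qquad e\ge1\text{ on }[-1,1]^2 .
\]
By \eqref{eq:alg}, $Q(x,z)=\sum_la_l(z)U(x)^l$ satisfies (A.3) with $k=qr$. The assertion on admissibility follows, after enlarging $A$, from
\[
U^l-(U^\sigma)^l=(U-U^\sigma)\sum_{i<l}U^i(U^\sigma)^{l-1-i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
By Proposition \ref{p1}, $(1,A|\beta_j|)$ is admissible. In case (i), \eqref{eq:theta} gives $\theta_j\ge(\min|g'|)^2|\beta_j|v_j/A$, and Theorem \ref{t3} applies.

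In case (ii) it suffices to show that $\delta_j\ge c\beta_j^2$. Here and below, $c$, $c'$ and $c_0$ are positive and depend only on $g$ and $L$. The density bound gives $\var(X_j\mid X_{-j})\ge1/(12L^2)$. With $U_0=\beta^{\mathrm T}X-\beta_jX_j$,
\[
m(X)=g(U_0)+\beta_jg'(U_0)X_j+O(\beta_j^2),\qquad g'(U_0)=g'(\beta^{\mathrm T}X)+O(|\beta_j|).
\]
Hence $\delta_j^{1/2}\ge c|\beta_j|-c'\beta_j^2$, which settles the case $|\beta_j|\le c_0$.

Let $|\beta_j|>c_0$. The level sets of $g$ are finite, so the image of Lebesgue measure under $g$ has a uniformly continuous distribution function. Choose $\tau>0$ so that $\{t:|g(t)-z|\le\tau\}$ has measure at most $c_0/(2L)$ for every $z$. Then $\PP\{|m(X)-z|\le\tau\mid X_{-j}\}\le1/2$ for every $z$. Therefore $\delta_j\ge\tau^2/2\ge\tau^2\beta_j^2/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c3}]
Let $m_k$ be obtained by keeping the terms of $g$ of degree at most $k$. Then $|m-m_k|\le L2^{-k}\le1/n$. So $|m_k|\le1$, and \eqref{eq:trunc} holds with $m_k$ in place of $m$.

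Since $\|m_k\|_{(k)}\le L$, the function $Q=m_k-z$ satisfies (A.3) for $m_k$ with $A=L+3$. Telescoping each monomial and using $\sum_\nu|\nu||c_\nu|\le L$ shows that $(1,b)$ is admissible. It also shows that $|m(x)-m(x^a)|\le b|x_j-a|$. The inequalities in \eqref{eq:var}, with $\omega^\flat=\omega$ and with $\Delta^\flat$ the increment of $m_k$, show that the signal for $m_k$ is at least $\theta_j-4/n$.

By Theorem \ref{t3} for $m_k$, the set $\widehat\cM$ consists exactly of the $j$ with $\max_l|\beta_{lj}|>0$, with the stated probability. Each of these has $\theta_j>0$, so this set is $\cM_*$.
\end{proof}

\end{document}
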